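# Near-Optimal Preconditioning by Plain SGD using Matrix Scale Invariant Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a scale invariant loss, SGD with weight decay tunes its own step size, because the weight norm records the size of past gradients. A norm is one number, whereas full-matrix AdaGrad and Shampoo learn a whole matrix. *Can a larger symmetry make plain SGD learn that matrix too?* We study losses that are unchanged when the weight matrix is multiplied on the left by any matrix of positive determinant. Under nondegenerate noise, we show that SGD with weight decay converges at the standard rate, with logarithmic dependence on both the scale and the conditioning of the initialization. We then analyze the preconditioner it learns near a minimizer with Kronecker-factored Hessian, as the product of learning rate and weight decay tends to zero. It converges to the one-sided Shampoo preconditioner if and only if the row covariance of the noise commutes with the row factor of the Hessian. In every case, its AdaGrad objective is on average within a factor $4+6\ln\kappa$ of Shampoo's, where $\kappa$ is the condition number of that factor. This guarantee does not depend on the dimension.

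## 1 Introduction

Adaptive methods train networks robustly at the price of extra optimizer state. Li et al. (2022a) showed that part of this state can be traded for symmetry. If the loss is scale invariant, then SGD with weight decay (SGD+WD) finds a suitable step size from any initial scale. However, each scale invariant group of parameters supplies only one step size. The next example shows what this can cost.

> **Example 1.1.** Consider the update $X\leftarrow X-\varepsilon S^{-1}g$ for a matrix $X$ with $k$ rows, where the stochastic gradient has $\mathbb E[gg^\top]=\Sigma$. AdaGrad-type methods choose $S\succ0$ to minimize
> $$J(S)=\operatorname{tr}S+\operatorname{tr}(S^{-1}\Sigma).$$
> The minimum is $2\operatorname{tr}\Sigma^{1/2}$, attained at the one-sided Shampoo matrix $S=\Sigma^{1/2}$. Normalizing every row separately gives only a diagonal $S$. For $\Sigma=k^{-1}\mathbf 1\mathbf 1^\top+k^{-2}I$, the minimum of $J$ is at most $4$, while every diagonal $S$ has $J(S)\ge2\sqrt k$.

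Some losses have more symmetry than this.

> **Example 1.2.** In streaming PCA, a sample $z\in\mathbb R^n$ has loss $L_z(W)=-\frac12z^\top W^\top(WW^\top)^{-1}Wz$, where $W\in\mathbb R^{k\times n}$. It satisfies $L_z(AW)=L_z(W)$ for every invertible $A$. The loss therefore ignores the whole Gram matrix $WW^\top$, which has as many degrees of freedom as Shampoo's accumulator.

This leads to our question:

*Does plain SGD use these spare degrees of freedom to learn a good matrix preconditioner?*

The balance argument that determines the scalar equilibrium predicts exactly $S=\Sigma^{1/2}$. We show that this prediction fails whenever noise and curvature do not commute, and that the answer to the question is nevertheless yes. Our contributions are as follows.

- In Section 3, we describe matrix scale invariant architectures and identify their implicit preconditioner.
- In Section 4.1, we extend the robust convergence theorem of Li et al. (2022a) from scalar to matrix rescalings.
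- In Section 4.2, we find a family of quadratic quantities that relax exactly exponentially under the nonlinear dynamics of the preconditioner. They determine when the balance prediction holds. An approximate version of them gives the factor $4+6\ln\kappa$.
- In Section 4.3, we prove these conclusions for the discrete algorithm. For the noise of Example 1.1, the resulting bound on the average of $J$ is $16+24\ln\kappa$, for every $k$.

## 2 Related Work & Background

**Matrix preconditioning.** The objective $J$ underlies full-matrix AdaGrad (Duchi et al., 2011; Gupta et al., 2017). Shampoo (Gupta et al., 2018) applies the idea to weight matrices. Xie et al. (2025) and An et al. (2025) analyze its one-sided version, and Eschenhagen et al. (2026) discuss its relation to whitening. These methods store a second-moment matrix and compute its inverse root. Overparameterization can also precondition implicitly (Arora et al., 2018). Our concern is adaptation to the noise covariance.

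**Symmetry and weight decay.** Automatic rate tuning under scale invariance is due to Arora et al. (2019). The scalar equilibrium was identified by van Laarhoven (2017) and analyzed by Li et al. (2020), Wan et al. (2021) and Li et al. (2022a). Tanaka and Kunin (2021) relate it to RMSProp. Kunin et al. (2021) and Ziyin et al. (2024) derive balance relations for other continuous symmetries. Equation (3) below is such a relation. We show that, for our noncommutative group, its components need not all be in balance at any late time.

**Slow dynamics near minimizers.** Building on Katzenberger (1991), Li et al. (2022b) describe the slow motion of SGD along a manifold of minimizers, and Li et al. (2022c) include normalization and weight decay. Our equation (5) is a limit of this kind. When the noise covariance is proportional to the Hessian, such limits are gradient flows. For general noise they need not be, and Li et al. (2022b) give an example that cycles. What is new here is a quantitative analysis for general noise, including a comparison with the optimal preconditioner.

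### 2.1 Preliminary

Let $1\le k<n$. All weight matrices $W\in\mathbb R^{k\times n}$ have rank $k$. We write $\overline W=(WW^\top)^{-1/2}W$, and $\|\cdot\|$ is the Frobenius norm. The letter $U$ always denotes a matrix with orthonormal rows.

**Definition 2.1.** A function $L$ is *matrix scale invariant* if $L(AW)=L(W)$ for all $A\in\mathbb R^{k\times k}$ with $\det A>0$.

For $k=1$ this is ordinary scale invariance. In general, $L$ is a function on the compact manifold of oriented $k$-planes. Let $\rho=\max_U\|\nabla^2L(U)\|_{\rm op}$.

**Lemma 2.2.** If $L$ is $\mathcal C^2$ and matrix scale invariant, then:

1. $\nabla L(W)W^\top=0$, and $\nabla L(AW)=A^{-\top}\nabla L(W)$ whenever $\det A>0$.
2. If $ZU^\top=0$, then $L(U+Z)\le L(U)+\langle\nabla L(U),Z\rangle+\frac\rho2\|Z\|^2$.

## 3 Methods

### 3.1 Designing Matrix Scale Invariant Architectures

Any loss that depends only on the row space of $W$ has the required symmetry. So does a linear layer followed by whitening and a rotation invariant loss, as in Ermolov et al. (2021), because replacing $W$ by $AW$ only rotates the whitened features.

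Every ordinary scale invariant loss $\phi$ on $\mathbb R^n$ can also be given this symmetry. Take $k=n-1$ and let $x(W)$ be the generalized cross product of the rows of $W$. Since $x(AW)=\det(A)\,x(W)$, the *lift* $L(W)=\phi(x(W))$ is matrix scale invariant. Like full-matrix AdaGrad, it uses order $n^2$ memory.

These architectures do matrix computations in the forward pass. The optimizer keeps no state.

### 3.2 Training Algorithm: SGD + WD

With i.i.d. samples $\gamma_t$, learning rate $\eta>0$ and weight decay $\lambda>0$, we run
$$W_{t+1}=(1-\eta\lambda)W_t-\eta\nabla L_{\gamma_t}(W_t).\tag{1}$$
Define
$$\varepsilon=\sqrt{2\eta\lambda},\qquad\beta=1-\eta\lambda,\qquad V_t=(2\lambda/\eta)^{1/4}W_t,\qquad P_t=V_tV_t^\top .$$
Lemma 2.2 gives $V_{t+1}=\beta V_t-\varepsilon\nabla L_{\gamma_t}(V_t)$. With $G_t=\nabla L_{\gamma_t}(\overline W_t)$, it also gives
$$P_{t+1}=\beta^2P_t+\varepsilon^2P_t^{-1/2}G_tG_t^\top P_t^{-1/2}.\tag{2}$$
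In particular, the iterates keep full rank when $\eta\lambda<1$.

### 3.3 The Implicit Preconditioner

Fix a critical point $U_*$ of $L=\mathbb EL_\gamma$, and complete it to an orthogonal matrix with rows $U_\perp$. Whenever $A=VU_*^\top$ has positive determinant, we can write
$$V=A(U_*+XU_\perp),\qquad X\in\mathbb R^{k\times(n-k)}.$$
The loss is then $f_\gamma(X):=L_\gamma(U_*+XU_\perp)$. Put $f=\mathbb Ef_\gamma$ and
$$S=A^\top A,\qquad Y=SX,\qquad\Sigma=\mathbb E[\nabla f_\gamma(0)\nabla f_\gamma(0)^\top].$$

**Lemma 3.1.** Let $g=\nabla f_\gamma(X)$. One step of (1) within this chart gives
$$\begin{aligned}
X^+&=X-\varepsilon(\beta S+\varepsilon gX^\top)^{-1}g\,(I+X^\top X),\\
S^+&=\beta^2S+\beta\varepsilon(gX^\top+Xg^\top)+\varepsilon^2Xg^\top S^{-1}gX^\top,\\
Y^+&=\beta^2Y-\beta\varepsilon g+\beta\varepsilon Xg^\top X-\varepsilon^2Xg^\top S^{-1}g.
\end{aligned}$$

Near $U_*$, the first line is the update of Example 1.1 up to higher-order terms. We therefore call $S$ the *implicit preconditioner*. If $S$ stays in a compact set of positive definite matrices, then (2) gives
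$$\mathbb E[P^+\mid V]-P=\varepsilon^2\big[A^{-\top}(\Sigma-S^2)A^{-1}+O(\|X\|+\varepsilon^2)\big].\tag{3}$$

Setting the drift to zero predicts $S=\Sigma^{1/2}$, which is correct for $k=1$. For $k>1$, however, $P\approx AA^\top$ while $S=A^\top A$. Rotating $A$ from the left changes $P$ without changing $S$, so the drift need not vanish even when the preconditioner has settled.

## 4 Theoretical Analysis

The analysis has two main conclusions.

1. The spectrum of $P_t$ enters a fixed interval after a time logarithmic in the initial scale and conditioning. The usual nonconvex rate then holds.
2. Near a minimizer, $S_t$ follows a deterministic equation, and every solution of that equation is nearly optimal for $J$.

### 4.1 Convergence of SGD+WD

**Setting.** Each $L_\gamma$ is matrix scale invariant and $\mathcal C^3$. Its derivatives up to order three are bounded on orthonormal matrices, uniformly in $\gamma$. For every $U$,
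$$\|\nabla L_\gamma(U)\|\le M,\qquad\mathbb E[\nabla L_\gamma(U)\nabla L_\gamma(U)^\top]\succeq\sigma^2I,\qquad\sigma>0.$$
Let $\Delta=\max L-\min L$ and
$$R=\max\left\{1,\ \frac{\|P_0\|}{M},\ \sigma\|P_0^{-1}\|_{\rm op}\right\},\qquad T_1=\left\lceil\frac{\ln R}{\eta\lambda}\right\rceil,\qquad T=T_1+N.$$

**Condition 4.1.** $\sigma^2/M^2\ge128\,\eta\lambda\,\lceil\log_2(8kN/\delta)\rceil$, where $0<\delta<1$.

**Theorem 4.2 (SGD+WD).** Under Condition 4.1, with probability at least $1-2\delta$,
$$\frac{\sigma}{16}I\preceq P_t\preceq2MI\qquad\text{for all }T_1\le t<T,\tag{4}$$
and, for an absolute constant $c_0$,
$$\frac1N\sum_{t=T_1}^{T-1}\|\nabla L(\overline W_t)\|^2\le c_0\left(\frac{M\Delta}{N\sqrt{\eta\lambda}}+\sqrt{\eta\lambda}\,\frac{\rho M^3}{\sigma^2}+\frac{M^4\ln(2N/\delta)}{\sigma^2N}\right).$$

Taking $\eta\lambda=1/N$ gives gradient norm $O(N^{-1/4})$. Multiplying $W_0$ by a matrix with singular values in $[1/c,c]$ adds at most $1+2\ln c/(\eta\lambda)$ steps.

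For $k=1$, this is a version of the SGD+WD theorem of Li et al. (2022a). Their bound uses a second moment in some places where ours uses $M$. Their condition on $\sigma^2/M^2$ scales with $\sqrt{\eta\lambda}$, whereas ours scales with $\eta\lambda$. The proof is in Appendix C.

### 4.2 Slow Dynamics of the Preconditioner

**Assumption 4.3.** At the local minimizer $U_*$, the Hessian has the form $\nabla^2f(0)[X]=HXK$, with $H,K\succ0$.

This is the Kronecker structure used in K-FAC (Martens and Grosse, 2015). For the lift in Section 3.1, it holds at *every* nondegenerate minimizer, because $X$ is a vector. We assume no relation between $H$ and $\Sigma$.

The coordinate $X$ relaxes in about $1/\varepsilon$ steps, while $S$ changes over about $1/\varepsilon^2$ steps. Let $C$ denote the local time average of $XKX^\top/\varepsilon$. Lemma E.2 shows that, in the time variable $\tau=\varepsilon^2t$, the limit is
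$$\dot S=-S+HC+CH,\qquad HCS+SCH=\Sigma.\tag{5}$$
The second equation determines a unique $C=C(S)\succ0$. Taking traces gives
$$\frac{d}{d\tau}\operatorname{tr}S=J(S)-2\operatorname{tr}S.\tag{6}$$
The long-run average of $J(S)$ is thus twice that of $\operatorname{tr}S$, so it suffices to bound the trace.

Let $\kappa$ be the condition number of $H$, and let $\Pi_h$ project onto its eigenspace with eigenvalue $h$. Define
$$\Sigma_H=\sum_h\Pi_h\Sigma\Pi_h,\qquad\mathcal B=\min\left\{\operatorname{tr}\Sigma_H^{1/2},\ (4+6\ln\kappa)\operatorname{tr}\Sigma^{1/2}\right\}.$$

**Theorem 4.4 (Slow dynamics).** Let $H,\Sigma\succ0$. The following statements hold for solutions of (5), uniformly over compact sets of initial conditions $S(0)\succ0$.

1. $\operatorname{tr}\Sigma^{1/2}-O(e^{-\tau})\le\operatorname{tr}S(\tau)\le\mathcal B+O(e^{-\tau})$.
2. If $H\Sigma=\Sigma H$, then $S(\tau)\to\Sigma^{1/2}$.
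3. Otherwise, $\|S(\tau)-\Sigma^{1/2}\|\ge c(H,\Sigma)>0$ for all large $\tau$.

The first bound in $\mathcal B$ says that, as measured by $J$, the implicit preconditioner is at least as good as RMSProp run in an eigenbasis of $H$. That bound alone can be of order $\sqrt k$ times the optimum. The second bound removes the dependence on $k$. Both come from the following identity.

**Lemma 4.5.** Let $\Pi$ be a spectral projection of $H$, and let $h>0$. Put
$$D=2h(hI+H)^{-1},\qquad Q=\Pi SDS\Pi.$$
Along (5),
$$\dot Q=2(\Pi\Sigma\Pi-Q)-E-E^\top,\qquad E=\Pi(H-hI)\,C\,(2I-D)\,S\Pi.$$

*Proof sketch of Theorem 4.4.* For $\Pi=\Pi_h$, the error $E$ vanishes. Then $Q$ is exactly an exponential moving average of a block of $\Sigma$, like Shampoo's accumulator. Together with (6), this gives everything except the logarithmic bound.

For that bound, we group the eigenvalues of $H$ into $m$ bands of logarithmic width $(\ln\kappa)/m$. Treating the bands separately loses a factor $\sqrt m$. The errors $E$ have a total effect of order $(\ln\kappa/\sqrt m)\operatorname{tr}(HC)$ on a sum of trace norms. Since $2\operatorname{tr}(HC)=\operatorname{tr}(\dot S+S)$, we can absorb them once $m$ is of order $\ln^2\kappa$. The full proof is in Appendix D.

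### 4.3 The Preconditioner Learned by SGD+WD

In this subsection the losses are fixed, $N=\lceil(\eta\lambda)^{-5}\rceil$, and $\eta\lambda\to0$. The statements are uniform in $W_0$ and $\eta/\lambda$, which enter only through $T_1$.

**Theorem 4.6 (Main theorem).** In the setting of Section 4.1, let $U_*$ satisfy Assumption 4.3. There are $r_0,c_*>0$, and for every $\alpha>0$ there is $\tau_0$, such that the following holds with probability $1-o(1)$. If $\|X_{t_0}\|\le r_0$ at some step $t_0\ge T_1$, then for all $t_0+\tau_0/(\eta\lambda)\le t<T$:

1. $\operatorname{tr}\Sigma^{1/2}-\alpha\le\operatorname{tr}S_t\le\mathcal B+\alpha$.
2. If $H\Sigma=\Sigma H$, then $\|S_t-\Sigma^{1/2}\|\le\alpha$.
3. Otherwise, $\|S_t-\Sigma^{1/2}\|\ge c_*$ and $\|\mathbb E[P_{t+1}\mid W_t]-P_t\|\ge c_*\eta\lambda$.

Moreover, over any interval of at least $\tau_0/(\eta\lambda)$ such steps, the average of
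$$\sqrt{\frac2{\eta\lambda}}\left(L(W_t)-L(U_*)+\frac\lambda2\|W_t\|^2\right)\tag{7}$$
lies in $[\operatorname{tr}\Sigma^{1/2}-\alpha,\ \mathcal B+\alpha]$.

The last statement gives $J$ a direct meaning: up to scaling, its average is the excess regularized training loss. The next result shows that, for a nondegenerate landscape, the iterate reaches the neighborhood of some minimizer from any initialization.

**Proposition 4.7.** In the setting of Section 4.1, suppose $\nabla^2f(0)$ is invertible at every critical point. Suppose also that $\operatorname{vec}\nabla f_\gamma(0)$ has positive definite covariance at every critical point that is not a local minimizer. Then, with probability $1-o(1)$, there is a step $T_1\le t_0\le T_1+O(1/(\eta\lambda))$ at which $\|X_{t_0}\|=O((\eta\lambda)^{1/4})$ in the chart of some local minimizer.

Both results are proved in Appendix E.

**Remark 4.8.** The factor $4+6\ln\kappa$ is explicit, but how small $\eta\lambda$ must be depends on the problem. Theorem 4.6 concerns the preconditioner after the transient, and it is not a finite-time regret bound. We do not know whether the logarithm is necessary.

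## 5 Conclusion

Enlarging scale invariance to a matrix group lets plain SGD+WD learn a matrix preconditioner in its weights while remaining robust to initialization. The preconditioner equals Shampoo's exactly in the commuting case, and it is within a logarithmic factor of optimal in general. Removing that factor, treating Hessians without Kronecker structure, and testing the effect in large networks remain open.

## A Analysis of the Introductory Examples

**Example 1.1.** Expanding the square gives
$$J(S)-2\operatorname{tr}\Sigma^{1/2}=\|S^{-1/2}(S-\Sigma^{1/2})\|^2.\tag{8}$$
In the example, $\operatorname{tr}\Sigma^{1/2}=\sqrt{1+k^{-2}}+(k-1)/k\le2$. For diagonal $S$, we have $J(S)\ge2\sum_i\sqrt{\Sigma_{ii}}\ge2\sqrt k$.

**Example 1.2.** Let $z$ be bounded and have a density, with $\mathbb Ezz^\top=U_*^\top\Lambda U_*+\nu I$ and $\Lambda\succ0$. The gradient is $\nabla L_z(U)=-Uzz^\top(I-U^\top U)$. Its row second moment is positive definite for every $U$, so the setting of Section 4.1 holds by compactness. Up to a constant,
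$$f(X)=-\tfrac12\operatorname{tr}\big((I+XX^\top)^{-1}\Lambda\big).$$
Hence Assumption 4.3 holds with $H=\Lambda$ and $K=I$.

If $U_*z$ and $U_\perp z$ are independent, then $\Sigma=\nu(n-k)(\Lambda+\nu I)$ commutes with $H$. By Theorem 4.6, the preconditioned factor $S^{-1}H$ approaches a multiple of $\Lambda(\Lambda+\nu I)^{-1/2}$. When $\Lambda\succeq\nu I$, its condition number is at most $\sqrt{2\kappa}$.

## B Useful Lemmas

*Proof of Lemma 2.2.* Differentiating $L(AW)=L(W)$ in $A$ at the identity, and separately in $W$, gives the first claim. For the second, write $U+uZ=A_uU_u$, where $A_u=(I+u^2ZZ^\top)^{1/2}\succeq I$ and $U_u$ is orthonormal. Invariance gives
$$\nabla^2L(U+uZ)[Z,Z]=\nabla^2L(U_u)[A_u^{-1}Z,A_u^{-1}Z]\le\rho\|Z\|^2.$$
Now apply Taylor's theorem. ∎

*Proof of Lemma 3.1 and (3).* Put $B=VU_\perp^\top=AX$. The coordinates $(A,B)$ are orthonormal, and $L_\gamma=f_\gamma(A^{-1}B)$. Therefore
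$$A^+=\beta A+\varepsilon A^{-\top}gX^\top,\qquad B^+=\beta B-\varepsilon A^{-\top}g.$$
Expanding $X^+=(A^\top A^+)^{-1}A^\top B^+$, $S^+=(A^+)^\top A^+$ and $Y^+=(A^+)^\top B^+$ gives the lemma. Also,
$$P=A(I+XX^\top)A^\top,\qquad P^+=\beta^2P+\varepsilon^2A^{-\top}g(I+X^\top X)g^\top A^{-1}.$$
Equation (3) follows because $AA^\top=A^{-\top}S^2A^{-1}$. ∎

We use two classical inequalities.

**Lemma B.1 (Lieb and Thirring, 1976).** For $A,B\succeq0$ and $p\ge1$, we have $\operatorname{tr}(BAB)^p\le\operatorname{tr}(B^pA^pB^p)$.

**Lemma B.2 (Azuma–Hoeffding).** Let $\xi_t$ be finitely many martingale differences with $|\xi_t|\le b_t$, where $b_t$ is predictable. For fixed $\theta>0$, with probability at least $1-\delta$,
$$\sum_t\xi_t\le\frac\theta2\sum_tb_t^2+\frac{\ln(1/\delta)}\theta.$$

## C Omitted Proofs for the Convergence of SGD+WD

*Proof of Theorem 4.2.* Let $p=\lceil\log_2(8kN/\delta)\rceil\ge3$. Condition 4.1 says that $p\varepsilon^2M^2\le\sigma^2/64$. Since $\sigma\le M$, we also have $p\varepsilon^2\le1/64$. Write $\mathbb E_t$ for conditioning on the past at step $t$. Let $\mu_t$ be the least eigenvalue of $P_t$, and put $\psi_t=\operatorname{tr}P_t^{-p}$.

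**Lower bound on the spectrum.** With $Z=P_t^{-1}G_t$, equation (2) reads
$$P_{t+1}=P_t^{1/2}(\beta^2I+\varepsilon^2ZZ^\top)P_t^{1/2}.$$
By Lemma B.1,
$$\psi_{t+1}\le\beta^{-2p}\operatorname{tr}\big(P_t^{-p}(I+\varepsilon^2ZZ^\top)^{-p}\big).$$
For $0\le x\le\bar x$, we have $(1+x)^{-p}\le1-px/(1+p\bar x)$. Apply this with $\bar x=\varepsilon^2M^2/\mu_t^2$, and use $\mathbb E_tZZ^\top\succeq\sigma^2P_t^{-2}$. In terms of the eigenvalues $s_i$ of $P_t$, we obtain
$$\mathbb E_t\psi_{t+1}\le e^{2p\varepsilon^2}\sum_is_i^{-p}\left(1-\frac{\mu_t^2}{s_i^2}\cdot\frac{p\varepsilon^2\sigma^2}{\mu_t^2+p\varepsilon^2M^2}\right).$$

Suppose $\mu_t\le\sigma/8$. For $s_i\le2\mu_t$, the subtracted term is at least $8p\varepsilon^2$. The other eigenvalues contribute at most $k2^{-p}\psi_t\le\psi_t/2$ to $\psi_t$. Hence
$$\mathbb E_t\psi_{t+1}\le e^{2p\varepsilon^2}(1-4p\varepsilon^2)\psi_t\le e^{-2p\varepsilon^2}\psi_t.$$
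If instead $\mu_t>\sigma/8$, then $\psi_t\le k(8/\sigma)^p$. So in both cases,
$$\mathbb E_t\psi_{t+1}\le e^{-2p\varepsilon^2}\psi_t+(e^{2p\varepsilon^2}-e^{-2p\varepsilon^2})\,k(8/\sigma)^p.$$
Set $q=e^{-2\varepsilon^2}$. Iterating, and using $1+e^{2p\varepsilon^2}\le3$, gives
$$\mathbb E\mu_t^{-p}\le4k\left(\frac{\max\{q^tR,8\}}\sigma\right)^p.\tag{9}$$
For $t\ge T_1$ we have $q^t\le R^{-4}$. Markov's inequality then gives $\mathbb P(\mu_t<\sigma/16)\le4k2^{-p}$.

**Upper bound on the spectrum.** Squaring (2) and using $\beta^4\le q$ gives
$$\|P_{t+1}\|^2\le q\|P_t\|^2+2\varepsilon^2M^2+\varepsilon^4M^4\mu_t^{-2}.$$
Let $\zeta_t=\sum_{s<t}q^{t-1-s}\mu_s^{-2}$, and note that $1-q\ge1.9\varepsilon^2$. For $t\ge T_1$, Minkowski's inequality and (9) give
$$\|\zeta_t\|_{L^{p/2}}\le(4k)^{2/p}\,\frac{q^{t-1}R^2+64}{(1-q)\sigma^2}\le(4k)^{2/p}\frac{35}{\varepsilon^2\sigma^2}.$$
Thus $\zeta_t\le140/(\varepsilon^2\sigma^2)$, except with probability $4k2^{-p}$. When this bound holds,
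$$\|P_t\|^2\le M^2+\frac{2M^2}{1.9}+\frac{140\,\varepsilon^2M^4}{\sigma^2}\le4M^2.$$
A union bound over $N$ steps proves (4) with probability at least $1-\delta$.

**Descent.** Write $L_t=L(W_t)$ and $a_t=\|\nabla L(\overline W_t)\|$. By invariance, $L_{t+1}=L(\overline W_t-(\varepsilon/\beta)P_t^{-1}G_t)$. If the bounds in (4) hold at step $t$, Lemma 2.2 gives
$$L_{t+1}-L_t\le-\frac{\varepsilon a_t^2}{2M}+\xi_t+O\!\left(\frac{\rho\varepsilon^2M^2}{\sigma^2}\right),$$
where
$$\xi_t=\frac\varepsilon\beta\big\langle P_t^{-1}\nabla L(\overline W_t),\ \nabla L(\overline W_t)-G_t\big\rangle.$$
Set $\xi_t=0$ at all other steps. These are martingale differences with $|\xi_t|\le33\varepsilon Ma_t/\sigma$.

Apply Lemma B.2 with $\theta=\sigma^2/(2\cdot33^2\varepsilon M^3)$ to each of the at most $N^2$ intervals. With probability at least $1-2\delta$, both (4) and the following hold for all $T_1\le s<t\le T$:
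$$L_t-L_s\le-\frac\varepsilon{4M}\sum_{u=s}^{t-1}a_u^2+O\!\left(\frac{M^2}{\sigma^2}\Big(\rho\varepsilon^2(t-s)+\varepsilon M\ln\frac{2N}\delta\Big)\right).\tag{10}$$
The implied constant is absolute. Taking $s=T_1$ and $t=T$ completes the proof. ∎

## D Omitted Proofs for the Slow Dynamics

**Well-posedness.** Multiply the second equation of (5) by $S^{-1}$ on both sides. This gives a Lyapunov equation for $S^{-1}H$, whose eigenvalues are positive. Its unique solution is
$$C(S)=\int_0^\infty e^{-uS^{-1}H}S^{-1}\Sigma S^{-1}e^{-uHS^{-1}}\,du\succ0,$$
which is smooth in $S$. It satisfies $2\operatorname{tr}(HC)=\operatorname{tr}(S^{-1}\Sigma)$, proving (6).

If $v$ is a unit eigenvector of $S$ with eigenvalue $s$, then (5) gives
$$v^\top\dot Sv=-s+\frac{v^\top\Sigma v}s.$$
Therefore $\{aI\preceq S\preceq bI\}$ is forward invariant whenever $a,b>0$ and $a^2I\prec\Sigma\prec b^2I$. In particular, solutions exist for all time and stay in a compact set.

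*Proof of Lemma 4.5.* The first equation of (5) gives
$$\Pi(\dot S+S)=\Pi C(hI+H)+\Pi(H-hI)C.$$
Multiplying by $D$ on the right,
$$\Pi(\dot S+S)D=2\Pi HC-\Pi(H-hI)C(2I-D).$$
Now multiply by $S\Pi$ on the right and add the transpose. The left side becomes $\dot Q+2Q$. The right side becomes $2\Pi(HCS+SCH)\Pi-E-E^\top$, and the second equation of (5) finishes the proof. ∎

We need one more observation. Suppose $h$ is the largest eigenvalue of $H$ on the range of $\Pi$. Then $D\succeq\Pi$, so $Q\succeq(\Pi S\Pi)^2$ and
$$\operatorname{tr}Q^{1/2}\ge\operatorname{tr}(\Pi S).\tag{11}$$

*Proof of Theorem 4.4.*

**Step 1: the lower bound.** Let $y=\operatorname{tr}S-\operatorname{tr}\Sigma^{1/2}$. By (6) and (8),
$$\dot y=-2y+\|S^{-1/2}(S-\Sigma^{1/2})\|^2.\tag{12}$$
Hence $y(\tau)\ge e^{-2\tau}y(0)$.

**Step 2: exact eigenspaces.** Apply Lemma 4.5 with $\Pi=\Pi_h$, and call the resulting matrix $Q_h$. Since $E=0$,
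$$Q_h(\tau)-\Pi_h\Sigma\Pi_h=e^{-2\tau}\big(Q_h(0)-\Pi_h\Sigma\Pi_h\big).\tag{13}$$
Summing (11) over $h$ gives $\operatorname{tr}S\le\operatorname{tr}\Sigma_H^{1/2}+O(e^{-\tau})$.

**Step 3: spectral bands.** Let
$$m=\max\{1,\lceil\tfrac94\ln^2\kappa\rceil\},\qquad w=\frac{\ln\kappa}m,$$
so that $\frac32w\sqrt m\le1$. Partition the logarithms of the eigenvalues of $H$ into at most $m$ nonempty bands of width at most $w$. Let $\Pi_j$ be the projection for band $j$, and let $h_j$ be its largest eigenvalue.

Take $D_j,Q_j,E_j$ from Lemma 4.5. On the range of $\Pi_j$, define the positive definite matrices $\Sigma_j=\Pi_j\Sigma\Pi_j$ and $F_j=Q_j+\Sigma_j$. Then $\dot F_j=-2F_j+4\Sigma_j-E_j-E_j^\top$. Since $F_j^{-1/2}\preceq\Sigma_j^{-1/2}$,
$$\frac d{d\tau}\operatorname{tr}F_j^{1/2}=\tfrac12\operatorname{tr}(F_j^{-1/2}\dot F_j)\le-\operatorname{tr}F_j^{1/2}+2\operatorname{tr}\Sigma_j^{1/2}+\big|\operatorname{tr}(E_jF_j^{-1/2})\big|.\tag{14}$$

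The matrix $D_j^{1/2}S\Pi_jF_j^{-1/2}$ has operator norm at most $1$, because $Q_j\preceq F_j$. By Cauchy–Schwarz,
$$\big|\operatorname{tr}(E_jF_j^{-1/2})\big|\le\|\Pi_j(H-h_jI)C^{1/2}\|\cdot\|C^{1/2}(2I-D_j)D_j^{-1/2}\|.$$
In an eigenbasis of $H$, we have
$$\Pi_j(H-h_jI)^2\preceq4\sinh^2(w/2)\,h_j\Pi_jH,$$
$$(2I-D_j)^2D_j^{-1}=\frac2{h_j}H^2(h_jI+H)^{-1}\preceq\frac2{h_j}H.$$
Also, $2\sqrt2\sinh(w/2)\le\frac32w$ for $w\le1$. It follows that
$$\sum_j\big|\operatorname{tr}(E_jF_j^{-1/2})\big|\le\tfrac32w\sum_j\sqrt{\operatorname{tr}(\Pi_jHC)\operatorname{tr}(HC)}\le\tfrac32w\sqrt m\operatorname{tr}(HC)\le\operatorname{tr}(HC).$$

Next, $\operatorname{tr}\Sigma_j^{1/2}$ is the trace norm of $\Pi_j\Sigma^{1/2}$. Hence
$$\sum_j\operatorname{tr}\Sigma_j^{1/2}\le\sum_j\|\Pi_j\Sigma^{1/4}\|\,\|\Sigma^{1/4}\|\le\sqrt m\operatorname{tr}\Sigma^{1/2}.$$

Define
$$\Psi=\sum_j\operatorname{tr}F_j^{1/2}-\tfrac12\operatorname{tr}S.$$
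Summing (14) and using $\operatorname{tr}(HC)=\frac12\operatorname{tr}(\dot S+S)$ gives
$$\dot\Psi\le-\Psi+2\sqrt m\operatorname{tr}\Sigma^{1/2}.$$
By (11), $\Psi\ge\frac12\operatorname{tr}S$. Therefore
$$\operatorname{tr}S(\tau)\le4\sqrt m\operatorname{tr}\Sigma^{1/2}+2\Psi(0)e^{-\tau}.$$
Since $\sqrt m\le1+\frac32\ln\kappa$, part 1 follows.

**Step 4: the commuting case.** Here $\Sigma_H=\Sigma$, so Steps 1 and 2 give $|y|=O(e^{-\tau})$. By (12), the integral of $\|S^{-1/2}(S-\Sigma^{1/2})\|^2$ over $[\tau,\tau+1]$ is $O(e^{-\tau})$. The integrand is uniformly Lipschitz in time, so it tends to zero uniformly.

**Step 5: the noncommuting case.** Let $\Gamma(S)=\operatorname{tr}(H\Sigma)-\sum_hh\operatorname{tr}Q_h$. By (13), $\Gamma(S(\tau))=e^{-2\tau}\Gamma(S(0))$. In a basis where $H$ is diagonal, symmetrizing the sum gives
$$\Gamma(S)=\operatorname{tr}\big(H(\Sigma-S^2)\big)-\frac12\sum_{i,l}\frac{(H_{ii}-H_{ll})^2}{H_{ii}+H_{ll}}\,S_{il}^2.$$
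If $H$ does not commute with $\Sigma$, it does not commute with $\Sigma^{1/2}$, so $\Gamma(\Sigma^{1/2})<0$. By continuity of $\Gamma$, the solution eventually avoids a fixed neighborhood of $\Sigma^{1/2}$. ∎

## E Omitted Proofs for the Preconditioner of SGD+WD

In this appendix, constants may depend on the losses, and $\varepsilon$ is sufficiently small. Put
$$\ell=\ln(1/\varepsilon),\qquad r=\varepsilon^{0.49},\qquad\mathcal K=\{S:\tfrac\sigma{32}I\preceq S\preceq2MI\}.$$
The set $\mathcal K$ is forward invariant for (5). Since $P=A(I+XX^\top)A^\top$, the bounds (4) imply $S_t\in\mathcal K$ whenever $\|X_t\|\le1$.

**The good event.** Condition 4.1 holds with $\delta=\varepsilon$, so (4) and (10) hold with probability $1-o(1)$.

Fix the chart of a critical point. At steps with $S_t\in\mathcal K$ and $\|X_t\|\le r$, Lemma 3.1 gives
$$X_{t+1}-X_t=-\varepsilon S_t^{-1}g_t+O(\varepsilon r^2),\qquad Y_{t+1}-Y_t=-\varepsilon g_t+O(\varepsilon r^2).\tag{15}$$
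At these steps, the increments of $S$ and $YY^\top$ are $O(\varepsilon r)$.

Subtract the conditional means from the increments of $X$, $S$ and $YY^\top$, and set the results to zero at all other steps. Apply Lemma B.2 to each entry, with a union bound over intervals. With probability $1-o(1)$, their sums over any $j$ consecutive steps in $[T_1,T)$ are
$$O(\varepsilon\sqrt{j\ell})\ \text{ for }X,\qquad O(\varepsilon r\sqrt{j\ell})\ \text{ for }S\text{ and }YY^\top.\tag{16}$$
We work on the event that (4), (10) and (16) hold for the finitely many charts in use.

**Flat steps.** Call a step $u$ *flat* if $a_u^2\le c_1\varepsilon$. Choose $c_1$ so large that, at every other step, half of the negative term in (10) absorbs the $O(\varepsilon^2)$ term. If no step strictly between $s$ and $t$ is flat, then
$$L_t-L_s\le-\frac\varepsilon{8M}\sum_{u=s}^{t-1}a_u^2+O(\varepsilon\ell).\tag{17}$$
Since $L$ is bounded, every run of steps that are not flat has length $O(\varepsilon^{-2})$.

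**Lemma E.1 (Localization).** There is $r_0>0$ with the following property on the good event. If $t_0\ge T_1$ and $\|X_{t_0}\|\le r_0$, then $\|X_t\|\le r$ for all $t_1\le t<T$, where $t_1=t_0+O(\varepsilon^{-2})$.

*Proof.* Choose $r_1\le1$ so that, on $\|X\|\le r_1$, both $f(X)-f(0)$ and the squared gradient norm are comparable to $\|X\|^2$. Choose $r_0<r_1/2$ so that the maximum of $f$ on $\|X\|\le r_0$ is strictly below its minimum on the annulus $r_1/2\le\|X\|\le r_1$.

Inside the larger ball, steps have length $O(\varepsilon)$, and flat steps have $f(X)-f(0)=O(\varepsilon)$. Apply (17) from the most recent flat step, or from $t_0$ if there has been none. This shows that the iterate cannot enter the annulus. A flat step occurs within $O(\varepsilon^{-2})$ steps, and from then on (17) gives $\|X_t\|^2=O(\varepsilon\ell)\le r^2$. ∎

**Lemma E.2 (Averaging).** Fix $\tau_1>0$. In the situation of Lemma E.1, let $t\ge t_1$, and let $S(\cdot)$ solve (5) with $S(0)=S_t$. Then
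$$\|S_{t+j}-S(\varepsilon^2j)\|=O(\varepsilon^{0.2})$$
whenever $0\le j\le2\tau_1/\varepsilon^2$ and $t+j<T$. The constant may depend on $\tau_1$.

*Proof.* Let $C_u=X_uKX_u^\top/\varepsilon$, so that $\|C_u\|=O(\varepsilon^{-0.02})$. We have
$$\mathbb E_ug_u=HX_uK+O(r^2),\qquad\mathbb E_ug_ug_u^\top=\Sigma+O(r).$$
Lemma 3.1 and (15) therefore give
$$\mathbb E_uS_{u+1}-S_u=\varepsilon^2(-S_u+HC_u+C_uH)+O(\varepsilon^{2.47}),\tag{18}$$
$$\mathbb E_u[Y_{u+1}Y_{u+1}^\top]-Y_uY_u^\top=\varepsilon^2(\Sigma-HC_uS_u-S_uC_uH)+O(\varepsilon^{2.47}).\tag{19}$$

Consider a block of $b=\lceil\varepsilon^{-3/2}\rceil$ steps starting at $s$. Its length in slow time is $b\varepsilon^2\asymp\varepsilon^{1/2}$. By (16), the martingale sums for $S$ and $YY^\top$ within the block are $O(\varepsilon^{0.7})$. Equation (18) then shows that $S_u-S_s=O(\varepsilon^{0.48})$ throughout the block.

Let $\bar C$ be the block average of $C_u$. Sum (19) over the block, use $\|YY^\top\|=O(r^2)$ at its endpoints, and divide by $b\varepsilon^2$. This gives
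$$H\bar CS_s+S_s\bar CH=\Sigma+O(\varepsilon^{0.2}).$$
The linear map on the left has a uniformly bounded inverse for $S_s\in\mathcal K$. Thus $\bar C=C(S_s)+O(\varepsilon^{0.2})$. Summing (18) now yields
$$S_{s+b}=S_s+b\varepsilon^2\big[-S_s+HC(S_s)+C(S_s)H+O(\varepsilon^{0.2})\big].$$
This is a perturbed Euler scheme for a smooth vector field on the convex compact set $\mathcal K$. Gronwall's inequality gives the claim at block endpoints. The $O(\varepsilon^{0.48})$ bound covers the remaining steps. ∎

*Proof of Theorem 4.6.* Choose $\tau_1$ so that the conclusions of Theorem 4.4 hold with error at most $\alpha/4$, for all $\tau\ge\tau_1$ and all initial conditions in $\mathcal K$. For $t\ge t_1+\lceil\tau_1/\varepsilon^2\rceil$, apply Lemma E.2 from step $t-\lceil\tau_1/\varepsilon^2\rceil$. This proves parts 1 and 2 with error $\alpha/2$, and it proves the first claim of part 3.

In the noncommuting case, compactness of $\mathcal K$ then bounds $\|\Sigma-S_t^2\|$ away from zero. Equation (3) gives the second claim of part 3.

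For the last statement, sum the trace of (18) over the given interval and use (16). Writing $\operatorname{avg}$ for the interval average,
$$2\operatorname{avg}\operatorname{tr}(HC_t)=\operatorname{avg}\operatorname{tr}S_t+O(1/\tau_0)+o(1).$$
We also have
$$L(W_t)-L(U_*)=\frac\varepsilon2\operatorname{tr}(HC_t)+O(r^3),\qquad\frac\lambda2\|W_t\|^2=\frac\varepsilon4\operatorname{tr}S_t+O(\varepsilon r^2).$$
Since $r^3=o(\varepsilon)$, the average of (7) is $\operatorname{avg}\operatorname{tr}S_t+O(1/\tau_0)+o(1)$. Taking $\tau_0$ large completes the proof. ∎

*Proof of Proposition 4.7.* The argument follows the usual approach to escaping saddles by noise (Pemantle, 1990; Ge et al., 2015). By compactness and nondegeneracy, there are finitely many critical planes, and every flat step lies within $O(\sqrt\varepsilon)$ of one of them. Let $s$ be the first flat step from $T_1$ on. If it is near a local minimizer, we are done. Otherwise, use the chart of the nearby critical point.

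**The iterate leaves the ball of radius $r$.** For this part, condition only on the past at step $s$, with $S_s\in\mathcal K$. The operator $X\mapsto S_s^{-1}\nabla^2f(0)[X]$ is similar to a symmetric operator congruent to $\nabla^2f(0)$. It therefore has a negative eigenvalue $-\theta$. Let $Z$ be a corresponding unit left eigenvector, and put $z_t=\langle Z,X_t\rangle$.

Let $b=\lceil\varepsilon^{-1.05}\rceil$, and let $\omega$ be the number of steps until $\|X\|>r$. During the first $\min\{\omega,b\}$ steps, Lemma 3.1 gives, by induction,
$$\|S_t-S_s\|=O(b\varepsilon r)=O(\varepsilon^{0.44}).$$
The expansion (15) thus remains valid. Together with the covariance assumption, it gives
$$\mathbb E_tz_{t+1}-z_t=\varepsilon\theta z_t+O(\varepsilon^{1.93}),\qquad\operatorname{Var}_t(z_{t+1})\ge c_2\varepsilon^2.$$
Since $|z_t|\le r$, it follows that $\mathbb E_tz_{t+1}^2-z_t^2\ge c_2\varepsilon^2/2$. Optional stopping gives $\mathbb E\min\{\omega,b\}=O(r^2/\varepsilon^2)$. Hence $\mathbb P(\omega>b)=O(\varepsilon^{0.03})$.

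**The loss drops.** Suppose $\omega\le b$ and the good event holds, and let $t=s+\omega$. Inside the ball, the drift of $X$ is $O(\varepsilon r)$ per step, and $r\gg\sqrt{\varepsilon\ell}$. By (16), the final crossing from radius $r/2$ to radius $r$ takes at least $c_3/\varepsilon$ steps. The gradient norm is of order $r$ at these steps. Applying (17) from the last flat step before $t$ gives
$$L_t\le f(0)-c_4r^2+O(\varepsilon\ell).$$

The next flat step occurs within $O(\varepsilon^{-2})$ steps. By (17), it is near a critical point whose value is strictly below $f(0)$. Repeat the argument from that stopping time. There are finitely many critical points, so after a bounded number of repetitions we reach a flat step near a local minimizer. The total time is $O(\varepsilon^{-2})$, and the total failure probability is $o(1)$. ∎
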